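# A SHORT PROOF OF EIGENPAIR APPROXIMATION FOR PARTIALLY OBSERVED MULTISCALE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If only the slow variable of a multiscale diffusion is sampled, at interval $\tau$, the data determine a projection $\Pi P_\tau$ of the conditional expectation operator $P_\tau$. Crommelin and Vanden-Eijnden showed by formal asymptotics that a leading eigenpair of $P_\tau$ is $O(\epsilon)$ close to an eigenpair of $\Pi P_\tau$, where $\epsilon$ measures the scale separation, provided the eigenvalue is at distance $\gg\epsilon$ from the others. We give a short proof, based on one energy inequality and one fixed point in the complex plane. It covers nonreversible processes and the adjoint problem, and improves the eigenvalue error to $O(\epsilon^2)$.

We assume that the semigroup decomposes, uniformly in $\epsilon$, into leading modes and a remainder that decays faster. We also assume either a Poincaré inequality in the fast variable with a smoothing bound on the remainder, or the slow-fast splitting of the original argument, read in operator norm.

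**Key words.** diffusion process, multiscale analysis, partial observation, eigenvalue approximation, Poincaré inequality

**AMS subject classifications.** 60J60, 47A75, 47D07, 62M05

## 1. Introduction.

Coarse-grained diffusion models are often fitted to timeseries in which the fast variables are not recorded. The outcome can depend strongly on the sampling interval [15, 1]. In the method of Crommelin and Vanden-Eijnden [6], the model is inferred from eigenpairs of $P_\tau=\exp(\tau\mathscr L)$, where $\mathscr L$ is the diffusion operator. Without the fast variables one has access only to $\Pi P_\tau$, where $\Pi$ averages over them. Theorem 1 of [6] states that the leading eigenpairs survive this projection up to $O(\epsilon)$, if $\tau\gg\epsilon^2$ and the eigenvalue gap $\delta$ satisfies $\delta\gg\epsilon$.

The argument in [6] expands the eigenfunctions of $\mathscr L$ and its adjoint in powers of $\epsilon$. It then splits the state space of functions into slow and fast modes, estimates $P_\tau(1-\Pi)$ in a lemma, and appeals to operator perturbation theory. The last step needs care: for a perturbation of size $\epsilon$, the standard eigenvector bound is $O(\epsilon/\delta)$ rather than $O(\epsilon)$.

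Related rigorous results concern reversible processes. The closest is Lemma 3.5 of Bittracher et al. [4], which bounds the eigenvalue error by the projection error of the eigenfunction. It uses selfadjointness, takes the projection error as given, and does not bound the error in the eigenfunction. Eigenvalue bounds for Markov state models and for projected generators can be found in [7, 13].

In this paper we construct the eigenpair directly. An energy inequality shows that $Q=1-\Pi$ is small on the leading modes and on the smoothed remainder. Because $Q=Q^2$, this smallness can be used twice, which compensates for the factor $1/\delta$. What is left is a scalar equation for the eigenvalue. We need no multiscale expansions, solvability conditions or perturbation theorems, and the adjoint result follows by symmetry.

The ingredients are known. Conditional Poincaré inequalities are used for coarse-graining in [11, 12]. The reduction to a scalar equation is the Feshbach–Schur method [8]; see [2] for a related fixed point argument. That a Galerkin eigenvalue error is a product of left and right approximation errors is classical [14]; see [3] for eigenvectors.

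The statement in [6] is formal, in that norms and uniformity in $\epsilon$ are left implicit. In section 2 we make them explicit as assumptions: a uniform spectral decomposition (A), and a mixing and smoothing condition (B). Section 3 contains the whole proof. In section 4 we show that (B) may be replaced by the premises used in [6], and we check (A) and (B) for a nonreversible, hypoelliptic example. We conclude in section 5.

## 2. Mathematical preliminaries.

We consider the system

$$dX_t=\big(\epsilon^{-1}F_1+F_0\big)\,dt+\alpha\,dW^x_t,\qquad dY_t=\epsilon^{-2}G\,dt+\epsilon^{-1}\beta\,dW^y_t, \tag{2.1}$$

with coefficients depending on $(X_t,Y_t)$, independent Wiener processes $W^x,W^y$, and invariant probability measure $\mu=\rho\,dx\,dy$. Inner products, norms and adjoints (denoted $\dagger$) refer to the complex space $L^2(\mu)$, on which $P_t=\exp(t\mathscr L)$ is a strongly continuous contraction semigroup.

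The operator $\Pi$ is the conditional expectation given $x$ under $\mu$, as in [6, (5.14)–(5.15)]. Both $\Pi$ and $Q=1-\Pi$ are orthogonal projections. The sampling interval $\tau>0$ may depend on $\epsilon$. Positive constants $C,c,\theta,\kappa$ are independent of $\epsilon$, $\tau$ and $t$, and $a\gg b$ means $a/b\to\infty$ as $\epsilon\to0$.

Fix an index $k\ge2$. (The constant eigenfunction, $k=1$, is reproduced exactly by $\Pi P_\tau$.)

**(A) Spectral decomposition.** There are eigentriplets $(\lambda_j,\phi_j,\xi_j)$, $j=1,\dots,N$, with $k\le N\le C$ and $\lambda_1=0$, such that

$$\mathscr L\phi_j=\lambda_j\phi_j,\quad \mathscr L^\dagger\xi_j=\bar\lambda_j\xi_j,\quad \langle\phi_i,\xi_j\rangle=\delta_{ij},\quad |\lambda_j|+\|\phi_j\|+\|\xi_j\|\le C .$$

With $E_jf=\langle f,\xi_j\rangle\phi_j$, the remainder $R_t=P_t\big(1-\sum_{j\le N}E_j\big)$ satisfies

$$\|R_t\|\le Ce^{(\operatorname{Re}\lambda_k-\theta)t}\qquad(t\ge\tau). \tag{2.2}$$

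This is a uniform version of the standing assumptions in [6, section 2]: the leading spectrum is discrete, its eigenfunctions are bi-orthonormal, and the rest of the spectrum lies at a smaller radius. We write $\Lambda_j=e^{\tau\lambda_j}$.

**(B) Mixing and smoothing.** Smooth compactly supported functions form a core for $\mathscr L$, and on them

$$\kappa\|Qf\|^2\le\tfrac12\int|\beta^T\nabla_yf|^2\,d\mu. \tag{2.3}$$

Moreover, $R_t$ maps into $\operatorname{dom}(\mathscr L)$ and

$$\|\mathscr LR_t\|\le Ct^{-1}e^{(\operatorname{Re}\lambda_k-\theta)t}\qquad(t\ge\tau). \tag{2.4}$$

Inequality (2.3) holds if the conditional laws of $y$ given $x$ satisfy a uniform Poincaré inequality. The bound (2.4) is the usual companion of (2.2) for analytic semigroups [10, section 1.5]. Neither (A) nor (2.4) involves $\Pi$, and $\alpha$ is allowed to vanish.

## 3. Partially observed diffusions.

### 3.1. Eigenpairs of $\Pi P_\tau$.

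**THEOREM 1.** *Assume (A), (B) and*

$$\delta:=\min_{j\le N,\ j\ne k}|\Lambda_k-\Lambda_j|\gg\epsilon. \tag{3.1}$$

*Then for small $\epsilon$ there is an eigenpair $(\Lambda_k^g,\phi_k^g)$ such that*

$$\text{(a)}\ \ \Pi P_\tau\phi_k^g=\Lambda_k^g\phi_k^g,\qquad \text{(b)}\ \ \|\phi_k-\phi_k^g\|\le C\epsilon,\qquad \text{(c)}\ \ |\Lambda_k-\Lambda_k^g|\le C\epsilon^2|\Lambda_k| .$$

*Furthermore, $\|\phi_k^g-\Pi\phi_k\|\le C\epsilon^2/\delta$.*

Condition (3.1) is condition (ii) of [6], restricted to the first $N$ eigenvalues. Condition (i) there, $\tau\gg\epsilon^2$, follows from it. Indeed, $\Lambda_1=1$ and $\operatorname{Re}\lambda_k\le0$, so

$$\epsilon\ll\delta\le|1-e^{\tau\lambda_k}|\le C\tau. \tag{3.2}$$

Assumption (B) enters only through the following lemma.

**LEMMA 2.** *Under (A) and (B), for $j\le N$ and $t\ge\tau$,*

$$\|Q\phi_j\|+\|Q\xi_j\|\le C\epsilon,\qquad \|QR_t\|+\|R_tQ\|\le C\epsilon\,t^{-1/2}e^{(\operatorname{Re}\lambda_k-\theta)t}. \tag{3.3}$$

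*Proof of lemma 2.* For $f$ in the core,

$$\mathscr L|f|^2=2\operatorname{Re}(\bar f\mathscr Lf)+|\alpha^T\nabla_xf|^2+\epsilon^{-2}|\beta^T\nabla_yf|^2 .$$

The left side has $\mu$-integral zero. Hence (2.3) gives

$$\kappa\|Qf\|^2\le-\epsilon^2\operatorname{Re}\langle\mathscr Lf,f\rangle\le\epsilon^2\|f\|\,\|\mathscr Lf\|, \tag{3.4}$$

and this extends to $\operatorname{dom}(\mathscr L)$. The first inequality says that the generator $\mathscr L+\kappa\epsilon^{-2}Q$ is dissipative. It therefore generates contractions, and so does its adjoint. Thus (3.4) also holds for $\mathscr L^\dagger$.

Now apply (3.4) to $\phi_j$ and $R_tf$, and its adjoint version to $\xi_j$ and $R_t^\dagger f$. Since $R_t$ commutes with $\mathscr L$, we have $\mathscr L^\dagger R_t^\dagger=(\mathscr LR_t)^\dagger$. The bounds in (A) and (2.4) give (3.3). □

*Proof of theorem 1.* Write $P=P_\tau$, $\Lambda=\Lambda_k$, $\phi=\phi_k$ and $\xi=\xi_k$. For $z$ in the disc $D=\{|z-\Lambda|\le\epsilon|\Lambda|\}$, define

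$$K(z)=\sum_{j\le N,\ j\ne k}\frac{\Lambda_j}{\Lambda_j-z}\,E_jQ-\sum_{n\ge1}z^{-n}R_{n\tau}Q .$$

By (3.2), for small $\epsilon$ we have $|\Lambda_j-z|\ge\delta/2$ and $|z|\ge e^{-\theta\tau/2}|\Lambda|$ on $D$. Since $\|E_jQ\|=\|\phi_j\|\|Q\xi_j\|$, lemma 2 gives

$$\|K(z)\|\le\frac{C\epsilon}{\delta}+C\epsilon\sum_{n\ge1}\frac{e^{-\theta n\tau/2}}{\sqrt{n\tau}}\le\frac{C\epsilon}{\delta}+\frac{C\epsilon}{\tau}\int_0^\infty\frac{e^{-\theta t/2}}{\sqrt t}\,dt\le\frac{C\epsilon}{\delta}\le\frac12 .$$

Hence $v=(1-K(z))^{-1}\phi$ is well defined and continuous in $z\in D$. Because $K=KQ$, we have $v-\phi=(1-K)^{-1}KQ\phi$, so that

$$\|v-\phi\|\le C\epsilon^2/\delta,\qquad\|Qv\|\le C\epsilon. \tag{3.5}$$

Multiplication by $P-z$ cancels the denominators in $K(z)$ and makes the series telescope:

$$(P-z)K(z)=\Big(\sum_{j\le N,\ j\ne k}\Lambda_jE_j+R_\tau\Big)Q=PQ-\Lambda E_kQ .$$

Apply $P-z$ to $v=\phi+Kv$ and subtract $PQv$. Using $\langle Qv,\xi\rangle=\langle Qv,Q\xi\rangle$, we obtain

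$$P\Pi v-zv=\big(g(z)-z\big)\phi,\qquad g(z):=\Lambda\big(1-\langle Qv,Q\xi\rangle\big). \tag{3.6}$$

By (3.3) and (3.5), $|g(z)-\Lambda|\le C\epsilon^2|\Lambda|$. So the continuous function $g$ maps $D$ into itself, and by Brouwer's theorem it has a fixed point $\Lambda_k^g$. This fixed point satisfies (c).

Take $z=\Lambda_k^g$ and put $\phi_k^g=\Pi v$. Applying $\Pi$ to (3.6) gives (a). By (3.5), $\|\phi_k^g-\Pi\phi\|\le C\epsilon^2/\delta$, and together with $\|Q\phi\|\le C\epsilon$ this gives (b). Finally, $\phi_k^g\ne0$ because $\langle\phi_k^g,\xi\rangle=1+O(\epsilon)$. □

### 3.2. The adjoint problem.

**THEOREM 3.** *Under the assumptions of theorem 1, and with the same $\Lambda_k^g$, there is an eigenfunction $\xi_k^g$ such that*

$$\Pi P_\tau^\dagger\xi_k^g=\bar\Lambda_k^g\xi_k^g,\qquad\|\xi_k-\xi_k^g\|\le C\epsilon,\qquad\|\xi_k^g-\Pi\xi_k\|\le C\epsilon^2/\delta .$$

*Proof of theorem 3.* Conditions (A), (3.1) and (3.3) are unchanged by taking adjoints, so the preceding proof applies to $P_\tau^\dagger$. It gives eigenfunctions $\phi_k^g$ of $\Pi P_\tau\Pi$ and $\xi_k^g$ of its adjoint, with $\langle\phi_k^g,\xi_k^g\rangle=1+O(\epsilon)\ne0$. Their eigenvalues are therefore complex conjugates. □

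Theorem 3 of [6] is phrased in terms of densities. Let $\tilde\rho=\int\rho\,dy$ and $\psi_k=\rho\,\xi_k$. Then $u_k^g=\tilde\rho\,\xi_k^g$ is an eigenfunction of the Lebesgue adjoint of $\Pi P_\tau$ acting on functions of $x$. Its distance to $\int\psi_k\,dy=\tilde\rho\,\Pi\xi_k$ in $L^2(dx/\tilde\rho)$ is $O(\epsilon^2/\delta)=o(\epsilon)$.

### 3.3. Implications for estimation.

Define $\lambda_k^g=\tau^{-1}\log\Lambda_k^g$, using the branch of the logarithm that takes $\Lambda_k$ to $\tau\lambda_k$. Under the assumptions of theorem 1, part (c) and (3.2) give

$$\lambda_k^g=\lambda_k+O(\epsilon^2/\tau)=\lambda_k+o(\epsilon).$$

The corresponding error in [6, (5.20)] is $O(\epsilon/\tau)$.

## 4. Scope of the assumptions.

This section relates the assumptions to [6] and shows that they can be met. It is not used in section 3.

### 4.1. Slow and fast modes.

The argument in [6] does not use (B). It uses the projection $E_0$ onto all modes whose eigenvalues are $O(1)$. The left and right eigenfunctions of these modes are taken to depend only on $x$ up to $O(\epsilon)$, and all other modes to decay at a rate of order $\epsilon^{-2}$; see (5.18) and the proof of Lemma 2 there. In operator norm, these premises read as follows.

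**(B′)** There is a bounded projection $E_0$, commuting with $P_t$ and satisfying $E_0E_j=E_jE_0=E_j$ for $1\le j\le N$, such that

$$\|QE_0\|+\|E_0Q\|\le C\epsilon,\qquad\|P_t(1-E_0)\|\le Ce^{-ct/\epsilon^2}\quad(t\ge\tau).$$

**PROPOSITION 4.** *Theorems 1 and 3 remain true if (B) is replaced by (B′).*

*Proof.* It suffices to check (3.3), with $\theta/2$ in place of $\theta$. The first bound follows from $Q\phi_j=QE_0\phi_j$ and $Q\xi_j=(E_0Q)^\dagger\xi_j$. For the second, write $R_t=R_tE_0+P_t(1-E_0)$ and note that $R_tE_0=E_0R_t$. Then

$$\|QR_t\|+\|R_tQ\|\le C\epsilon\,e^{(\operatorname{Re}\lambda_k-\theta)t}+Ce^{-ct/\epsilon^2}.$$

Now use $e^{-\theta t/2}\le Ct^{-1/2}$ in the first term, and $e^{-ct/(2\epsilon^2)}\le C\epsilon\,t^{-1/2}$ for half of the exponent in the second. □

In [6], the conditional density of $\mu$ is identified with the invariant density of the fast process at frozen $x$. These can differ at finite $\epsilon$ [9], and it is the former that the data determine. Theorem 1 also holds for the projection $\Pi'$ defined by the latter, provided $\|\Pi'-\Pi\|\le C\epsilon$. In that case $Q'=1-\Pi'$ and its adjoint inherit (3.3), after halving $\theta$. The proof then goes through with $Q'^\dagger\xi_j$ in place of $Q\xi_j$.

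### 4.2. Diagonalizable generators.

Suppose that the normalized eigenfunctions of $\mathscr L$ form a Riesz basis with constants independent of $\epsilon$, and that $|\lambda_j|\le C|\operatorname{Re}\lambda_j|$ for all $j$. This is automatic for a reversible process with discrete spectrum. Suppose also that $\lambda_k$ is bounded, and that the number $N$ of eigenvalues with real part above $\operatorname{Re}\lambda_k-2\theta$ is bounded. Then (A) and (2.4) hold, since

$$\|R_t\|+t\|\mathscr LR_t\|\le C\sup_{s\ge2\theta-\operatorname{Re}\lambda_k}(1+ts)e^{-ts}\le Ce^{(\operatorname{Re}\lambda_k-\theta)t}.$$

### 4.3. Example: a slow variable forced by red noise.

The system of [6, section 5.5] is

$$dX_t=(-X_t+\epsilon^{-1}Y_t)\,dt,\qquad dY_t=-\epsilon^{-2}Y_t\,dt+\epsilon^{-1}dW_t .$$

It is nonreversible and has $\alpha=0$. We check the assumptions of theorem 1 for any fixed $k$ and $\epsilon\ll\tau\le1$.

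The measure $\mu$ is a centered Gaussian with

$$\mathbb EX^2=\frac1{2(1+\epsilon^2)},\qquad\mathbb EXY=\epsilon\,\mathbb EX^2,\qquad\mathbb EY^2=\frac12 .$$

The conditional variance of $Y$ is at most $1/2$, so the Gaussian Poincaré inequality gives (2.3) with $\kappa=1$. Polynomials are dense and invariant under $P_t$, hence form a core. By truncation, so do smooth compactly supported functions.

Let $T_t$ be the restriction of $P_t$ to the space $H_1$ of linear functions. This space is spanned by the eigenfunctions $\phi=x+\epsilon y/(1-\epsilon^2)$ and $y$, with eigenvalues $-1$ and $-\epsilon^{-2}$. The cosine of their angle is $O(\epsilon)$. Therefore

$$T_t=e^{-t}F+e^{-t/\epsilon^2}(1-F),\qquad\|F\|=\|1-F\|=1+O(\epsilon^2),$$

where $F$ projects onto $\phi$ along $y$. For $t\ge\epsilon$ it follows that $\|T_t\|\le e^{-(1-C\epsilon)t}$ and $\|\partial_tT_t\|\le Ce^{-t}$.

By [5], $L^2(\mu)$ is the orthogonal sum of the Wiener chaoses $H_n$, the symmetric tensor powers of $H_1$, and $P_t$ acts on $H_n$ as $T_t^{\otimes n}$. Take $N=k$ and $\lambda_j=1-j$. Let $E_j$ equal $F^{\otimes(j-1)}$ on $H_{j-1}$ and zero on the other chaoses; these rank-one projections are uniformly bounded. For $t\ge\epsilon$,

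$$\|R_t|_{H_n}\|+t\|\mathscr LR_t|_{H_n}\|\le\begin{cases}C(1+nt)\,e^{-n(1-C\epsilon)t},&n\ge k,\\[2pt] C(1+t/\epsilon^2)\,e^{-t/\epsilon^2},&n<k.\end{cases}$$

The second case holds because every remaining term in the expansion of $T_t^{\otimes n}$ contains a factor $e^{-t/\epsilon^2}$. For small $\epsilon$, both bounds are at most $Ce^{-(k-1/2)t}$. Thus (A) and (B) hold with $\theta=1/2$. Also $\delta=e^{-(k-1)\tau}(e^\tau-1)\gg\epsilon$.

The orders in theorem 1(b) and (c) are attained here for $k=2$. Since $\Pi y=\epsilon x$, the function $x$ is an eigenfunction of both $\Pi P_\tau\Pi$ and its adjoint, with eigenvalue

$$\frac{e^{-\tau}-\epsilon^2e^{-\tau/\epsilon^2}}{1-\epsilon^2}=\Lambda_2\big(1+\epsilon^2+o(\epsilon^2)\big).$$

This is $\Lambda_2^g$, because $\phi_2^g$ is not orthogonal to $x$. Moreover, no function of $x$ is closer to $\phi$ than $\|Q\phi\|$, which is of order $\epsilon$.

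## 5. Conclusion.

We proved the eigenpair approximation theorem of [6], and its adjoint version, under the uniform spectral decomposition (A) and either (B) or (B′). The gap condition $\delta\gg\epsilon$ is that of the original statement, and the eigenvalue error is improved to $O(\epsilon^2)$. Under (B), the near independence of the leading eigenfunctions from the fast variable comes from the single inequality (3.4). The eigenpair is then obtained from the scalar equation $g(z)=z$.

As in [6], the spectral structure of the full process is assumed. We have not derived it from conditions on the coefficients of a general system (2.1).
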